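# A Short Proof of the Regret Bound for Random Block Sub-sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the regret bound of Baudry, Kaufmann and Maillard [1] for the bandit algorithm RB-SDA. It uses their concentration and balance assumptions, holds for any number of arms, and needs no forced exploration. A pigeonhole argument shows that the best arm takes the lead once it has logarithmically many samples, and Markov's inequality shows that it obtains them. This replaces the sub-sample concentration lemma, the estimates on changes of leader and the diversity property of the original analysis. We also recover asymptotic optimality for Bernoulli, Gaussian and Poisson arms.

## 1 Introduction

In a stochastic bandit model, a learner faces $K$ unknown reward distributions $\nu_1,\dots,\nu_K$ with means $\mu_1,\dots,\mu_K$, and draws from one of them, $A_t$, at each step $t$. With $\mu_\star=\max_k\mu_k$, performance is measured by the *regret*
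$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T(\mu_\star-\mu_{A_t})\Big].$$
For arms in a one-parameter exponential family, Lai and Robbins [2] showed that an algorithm whose regret is $o(T^a)$ for every $a>0$ and every instance must satisfy
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ \ge\sum_{k:\mu_k<\mu_\star}\frac{\mu_\star-\mu_k}{\mathrm{kl}(\mu_k,\mu_\star)}.\tag{1}$$
Here $\mathrm{kl}$ is the Kullback–Leibler divergence of the family, as a function of the means. Algorithms that attain (1) are called *asymptotically optimal*.

Sub-sampling algorithms can attain (1) without knowing the family. They compare a rarely pulled arm with an equally large part of the history of a frequently pulled one. The idea comes from BESA [3], whose analysis introduced the *balance function* and the use of disjoint sub-samples. Chan [4] organized the comparisons into rounds against a *leader*, and proved that his algorithm SSMC is asymptotically optimal with some forced exploration. Baudry, Kaufmann and Maillard [1] then proposed RB-SDA, which uses a random block of the leader's history and no forced exploration.

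The analysis in [1] has three stages. It first adapts Chan's study of changes of leader, using a concentration lemma for sub-samples. It then isolates a long run of duels lost by the best arm against a single leader. Finally, it proves a *diversity property*, by estimates on Stirling numbers: many of the blocks drawn during this run are disjoint. The last two stages are linked by a stochastic domination that is checked numerically [1, Appendix E].

Later analyses of related algorithms keep the first stage. The proof for last-block sampling [5] invokes Lemma 4.1 of [1]. The proof for Dirichlet Sampling [6] follows Chan's outline, with a logarithmic sample-size threshold like ours. The variant BESA+ [7] avoids the diversity question by forcing $\log t$ pulls of each arm. Sub-sampling is also treated in the thesis [8], whose proofs we were not able to consult.

Our proof does not ask whether the blocks *drawn* are disjoint. We fix the rewards and count the *available* blocks that the best arm would beat. This count bounds its chance of winning in every round of a long window, whichever arm leads. Section 2 describes the algorithm and Section 3 states the results. Section 4 derives the theorem from three lemmas, which are proved in full in Appendices A–C.

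## 2 The Random Block Duelling Algorithm

Let $(Y_{k,n})_{n\ge1}$ be the successive rewards of arm $k$. They have law $\nu_k$, and all rewards are independent. The *block* of arm $k$ with offset $i\ge0$ and length $n\ge1$ has mean
$$B_k(i,n)=\frac{Y_{k,i+1}+\dots+Y_{k,i+n}}{n},$$
and we write $\hat Y_{k,n}=B_k(0,n)$.

**Rounds and duels.** Round 1 pulls every arm. Let $N_k(r)$ be the number of pulls of arm $k$ in rounds $1,\dots,r$. The leader $\ell(r)$ maximizes $N_k(r)$. Ties go to the larger empirical mean, and any remaining tie is settled using the past or at random. The other arms are the *challengers*.

In round $r+1$, each challenger $k$ plays a duel. Put $n=N_k(r)$ and $m=N_{\ell(r)}(r)$. An offset $i$ is drawn uniformly from $\{1,\dots,m-n\}$ with fresh randomness, and $i=0$ if $m=n$. (Drawing from $\{0,\dots,m-n\}$ changes nothing below.) The challenger wins if $\hat Y_{k,n}>B_{\ell(r)}(i,n)$ and loses if $\hat Y_{k,n}<B_{\ell(r)}(i,n)$. Tied duels go either always to the challenger or always to the leader, and our proof covers both rules. Each winning challenger is pulled once. If there is none, the leader is pulled.

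**Two consequences.** A round pulls at least one arm, and no arm twice. Hence
$$r/K\le N_{\ell(r)}(r)\le r.\tag{2}$$
Also, the first $T$ pulls occur within $T$ rounds, so $\mathcal R_T\le\sum_k(\mu_\star-\mu_k)\,\mathbb E[N_k(T)]$.

## 3 Regret Upper Bounds

As in [1], arm 1 is the only optimal arm. Appendix E removes this restriction.

**Definition** (balance function [3, 1]). Let $\alpha_k(M,j)$ be the probability that a challenger with mean $\hat Y_{1,j}$ loses against each of $M$ fixed, pairwise disjoint blocks of length $j$ of arm $k$.

Let $\nu_{k,j}$ be the law of a sum of $j$ rewards of arm $k$, and $F_{k,j}$ its distribution function. If tied duels go to the challenger, then
$$\alpha_k(M,j)=\mathbb E_{X\sim\nu_{1,j}}\big[(1-F_{k,j}(X))^M\big].\tag{3}$$
If they go to the leader, $F_{k,j}$ is replaced by its left limit.

**Theorem 3.1** (Theorem 3.1 of [1]). *Assume the following.*

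1. *Each arm $k$ has a continuous rate function $I_k\ge0$, vanishing exactly at $\mu_k$, such that for all $n\ge1$,*
$$\mathbb P(\hat Y_{k,n}\ge x)\le e^{-nI_k(x)}\ \text{ for }x>\mu_k,\qquad \mathbb P(\hat Y_{k,n}\le x)\le e^{-nI_k(x)}\ \text{ for }x<\mu_k.$$
2. *For each sub-optimal arm $k$ and each $\beta\in(0,1)$,*
$$\sum_{t=2}^T\ \sum_{j=1}^{\lfloor(\log t)^2\rfloor}\alpha_k\big(\lfloor\beta t/(\log t)^2\rfloor,j\big)=o(\log T).$$

*Then for every sub-optimal arm $k$ and every $\varepsilon>0$, RB-SDA satisfies*
$$\mathbb E[N_k(T)]\le\frac{1+\varepsilon}{I_1(\mu_k)}\log T+o(\log T).$$

In an exponential family, Chernoff's bound gives condition 1 with $I_k(x)=\mathrm{kl}(x,\mu_k)$. (We only use values of $x$ between the smallest and largest means.) Appendix D checks condition 2 for three families, in which RB-SDA therefore attains (1).

**Corollary 3.1.1.** *Let the arms be all Bernoulli with means in $(0,1)$, all Poisson with positive means, or all Gaussian with a common variance. Let tied duels go to the challenger. Then for every sub-optimal arm $k$ and every $\varepsilon>0$,*
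$$\mathbb E[N_k(T)]\le\frac{1+\varepsilon}{\mathrm{kl}(\mu_k,\mu_1)}\log T+O(1).$$

Two details of the statement printed in [1] need correcting.

**On the leading constant.** The theorem in [1] displays $I_k(\mu_1)$, whereas its proof (Lemma 4.1 there) and its corollary use $I_1(\mu_k)$. The former is a misprint. For Poisson means $(2,1)$ we have $I_2(\mu_1)=2\log2-1>1-\log2=\mathrm{kl}(\mu_2,\mu_1)$, so the displayed bound would contradict (1).

**On tied duels.** The algorithm and the balance function must treat ties alike, as our definition ensures. The pseudo-code of [1] gives ties to the leader, while its formula for $\alpha_k$ is (3). This is harmless for distributions without atoms. For two Bernoulli arms, however, that rule never pulls arm 1 again on the event $\{Y_{1,1}=0,\,Y_{2,1}=1\}$. The corollary therefore needs the tie rule we have specified.

## 4 Proof of Theorem 3.1

The first lemma handles the rounds led by arm 1, by a union bound over blocks as in [4].

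**Lemma 4.1.** *Under condition 1, for $k\ne1$ and $x\in(\mu_k,\mu_1)$, there is a constant $C_k(x)$ such that for all $T$,*
$$\mathbb E[N_k(T)]\le\frac{\log T}{I_1(x)}+C_k(x)+\sum_{r=1}^{T-1}\mathbb P(\ell(r)\ne1).$$

It remains to bound $\mathbb P(\ell(r)\neq1)$. Fix $\omega$ with $\max_{k\ne1}\mu_k<\omega<\mu_1$, and let $c=\min_kI_k(\omega)>0$. Let $\mathcal G_{r,J}$ be the event that
$$B_1(i,n)>\omega>B_k(i,n)\qquad\text{for all }k\ne1,\ n\ge J,\ 0\le i\le r-n.$$
This event involves at most $r^2$ blocks of each arm, so condition 1 gives
$$\mathbb P(\mathcal G_{r,J}^{\,c})\le Kr^2e^{-cJ}.\tag{4}$$
The second lemma is deterministic. It says that on this event, $J$ samples are enough for arm 1 to take the lead.

**Lemma 4.2.** *Let $t,J,r$ be positive integers with $r\ge Kt$. On $\mathcal G_{r,J}$, if $N_1(t)\ge J$ then $\ell(r)=1$.*

The third lemma bounds the probability that arm 1 fails to collect these samples. It holds for arbitrary reward distributions.

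**Lemma 4.3.** *Let $s,J,M$ be positive integers with $17JM\le s/K$. Then*
$$\mathbb P(N_1(2s)<J)\le e^{-J}+2\sum_{k=2}^K\sum_{j=1}^{J-1}\alpha_k(M,j).$$

To conclude, choose
$$s=\Big\lfloor\frac r{2K}\Big\rfloor,\qquad J=\big\lceil(2+4/c)\log r\big\rceil,\qquad M=\Big\lfloor\frac{r}{2(\log r)^2}\Big\rfloor.$$
For large $r$ we have $J\le(\log r)^2$, and also $17JM\le s/K$ because $JM=O(r/\log r)$. Lemma 4.2 with $t=2s$, followed by (4) and Lemma 4.3, gives
$$
\begin{aligned}
\mathbb P(\ell(r)\ne1)&\le\mathbb P(\mathcal G_{r,J}^{\,c})+\mathbb P(N_1(2s)<J)\\
&\le\frac{K+1}{r^2}+2\sum_{k=2}^K\sum_{j=1}^{\lfloor(\log r)^2\rfloor}\alpha_k\Big(\Big\lfloor\frac r{2(\log r)^2}\Big\rfloor,j\Big).
\end{aligned}\tag{5}
$$
By condition 2 with $\beta=1/2$, it follows that $\sum_{r<T}\mathbb P(\ell(r)\ne1)=o(\log T)$. By continuity, some $x\in(\mu_k,\mu_1)$ satisfies $I_1(x)\ge I_1(\mu_k)/(1+\varepsilon)$. Lemma 4.1 with this $x$ proves the theorem. ∎

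## 5 Conclusion

The regret bound of RB-SDA follows from the single estimate (5) on the probability of a sub-optimal leader. The law of the offsets enters only in Lemma 4.3, through a lower bound on the probability of each offset. Sampling without replacement would need another argument, since our union bounds rely on there being only polynomially many blocks.

## A Pulls Under an Optimal Leader: Proof of Lemma 4.1

Suppose that the $(n+1)$-th pull of arm $k$ occurs by round $T$, in a round led by arm 1. Then $\hat Y_{k,n}\ge B_1(i,n)$ for some $0\le i<T$. So either $\hat Y_{k,n}\ge x$, or one of these $T$ block means is at most $x$. The other pulls of arm $k$ occur in round 1 or under a sub-optimal leader. Hence
$$\mathbb E[N_k(T)]\le1+\sum_{n\ge1}e^{-nI_k(x)}+\sum_{n\ge1}\min\big(1,Te^{-nI_1(x)}\big)+\sum_{r=1}^{T-1}\mathbb P(\ell(r)\ne1).$$
The first series converges. In the second, the terms with $n\le\log T/I_1(x)$ contribute at most $\log T/I_1(x)$, and the others at most $1/(1-e^{-I_1(x)})$. ∎

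## B The Optimal Arm Takes the Lead: Proof of Lemma 4.2

**Arm 1 keeps the lead once it has it.** Let $t\le u<r$ and $\ell(u)=1$, and put $n=N_1(u)\ge J$. On $\mathcal G_{r,J}$ we have $\hat Y_{k,n}<\hat Y_{1,n}$ for all $k\ne1$. A challenger with $n$ samples therefore loses its duel, so no challenger has more than $n$ samples after the round. A tie at $n$ samples is broken in favor of arm 1. Thus $\ell(u+1)=1$.

**Arm 1 cannot remain a challenger.** Suppose that $\ell(r)\ne1$. By the first step, $\ell(u)\ne1$ for all $u\in\{t,\dots,r\}$. For each such $u$, arm 1 wins its duel in round $u+1$, because $N_1(u)\ge J$ and $\mathcal G_{r,J}$ holds. So arm 1 is pulled in that round and $\ell(u)$ is not.

Let $D_k(u)=u-N_k(u)$ be the number of rounds that arm $k$ has missed. For $t\le u\le r$,
$$0\le D_{\ell(u)}(u)\le D_1(u)=D_1(t)\le t-1.$$
The leader's count $D_{\ell(u)}$ increases in round $u+1$, and these counts never decrease. The $r-t+1$ pairs $\big(\ell(u),D_{\ell(u)}(u)\big)$ are therefore distinct elements of $\{2,\dots,K\}\times\{0,\dots,t-1\}$. This gives $r-t+1\le(K-1)t$, contradicting $r\ge Kt$. ∎

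## C The Optimal Arm Is Explored: Proof of Lemma 4.3

**Many blocks can be beaten.** Fix $k\ne1$ and $1\le j<J$. Call an offset $i\in\{1,\dots,16JM\}$ *favorable for $(k,j)$* if a challenger with mean $\hat Y_{1,j}$ wins against $B_k(i,j)$. This depends only on the rewards.

Split these offsets into their $16J$ residue classes modulo $16J$, a classical device for overlapping blocks [9, Section 5]. Each class gives $M$ disjoint blocks, so it contains no favorable offset with probability $\alpha_k(M,j)$. By Markov's inequality, the probability that more than half of the classes contain none is at most $2\alpha_k(M,j)$.

Let $\mathcal E$ be the event that every such pair $(k,j)$ has at least $8J$ favorable offsets. A union bound gives
$$\mathbb P(\mathcal E^c)\le2\sum_{k=2}^K\sum_{j=1}^{J-1}\alpha_k(M,j).\tag{6}$$

**The sampler finds them.** Let $\mathcal F_u$ be generated by the entire reward sequences and by the algorithm's random choices up to the selection of $\ell(u)$. Then $\mathcal E\in\mathcal F_u$, and the offsets of round $u+1$ are still uniform given $\mathcal F_u$.

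Let $s\le u<2s$, and suppose that $\mathcal E$ holds and $j=N_1(u)<J$. By (2), the leader has between $17JM$ and $2s$ samples. So arm 1 is a challenger, and each offset in $\{1,\dots,16JM\}$ is drawn for its duel with probability at least $1/(2s)$. At least $8J$ of them are favorable for $(\ell(u),j)$. Given $\mathcal F_u$, arm 1 is therefore pulled in round $u+1$ with probability at least $4J/s$.

Set $Z_u=2^{-N_1(u)}\,\mathbf 1(\mathcal E,\ N_1(u)<J)$. This sequence is non-increasing, and each pull of arm 1 at least halves it. Hence
$$\mathbb E[Z_{u+1}\mid\mathcal F_u]\le(1-2J/s)\,Z_u\qquad(s\le u<2s).$$
Since $Z_s\le1$, we obtain
$$\mathbb P(\mathcal E,\ N_1(2s)<J)\le2^J\,\mathbb E[Z_{2s}]\le2^Je^{-2J}\le e^{-J}.$$
Adding (6) proves the lemma. ∎

## D The Balance Function of Three Families: Proof of Corollary 3.1.1

We use a change of measure, as in [1, Appendix H]. Fix $k\neq1$ and $j\ge1$. Write $F=F_{k,j}$, and let $X\sim\nu_{1,j}$ and $X'\sim\nu_{k,j}$. In each family, the likelihood ratio $L=d\nu_{1,j}/d\nu_{k,j}$ is increasing on the common support. We claim that there are $\gamma,v_0>0$, independent of $j$, such that for $0<v\le v_0$ and $x$ in the support,
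$$F(x)\le v\ \Longrightarrow\ L(x)\le4e^{-\gamma\sqrt{\log(1/v)}}.\tag{7}$$

**Gaussian arms.** Rescale to unit variance, and write $\Delta=\mu_1-\mu_k$ and $x=j\mu_k-z\sqrt j$. Then $F(x)=\Phi(-z)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-w)\ge e^{-w^2}$ for large $w$, the inequality $F(x)\le v$ forces $z\ge\sqrt{\log(1/v)}$ when $v$ is small. Then $L(x)=e^{-\Delta z\sqrt j-j\Delta^2/2}\le e^{-\Delta z}$, which gives (7).

**Bernoulli and Poisson arms.** Let $\rho=\nu_k(\{0\})$ and $b=\sum_y\sqrt{\nu_1(\{y\})\nu_k(\{y\})}$. Both lie in $(0,1)$, so $b^2=\rho^\gamma$ for some $\gamma>0$. The likelihood ratio of the sum is the product of those of the $j$ observations, hence $\mathbb E\sqrt{L(X')}=b^j$.

Let $F(x)\le v\le1/e$. Then $\mathbb P(X'>x)\ge1/2$, so the monotonicity of $L$ gives $\sqrt{L(x)}\le2b^j$. Also $\rho^j=F(0)\le v$. Therefore $L(x)\le4\rho^{\gamma j}\le4v^\gamma$, which implies (7).

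**Summation.** We have $\mathbb P(F(X')\le v)\le v$. By (3) and (7),
$$\alpha_k(M,j)\le e^{-Mv}+\mathbb E\big[L(X')\,\mathbf 1(F(X')\le v)\big]\le e^{-Mv}+4v\,e^{-\gamma\sqrt{\log(1/v)}}.$$
Taking $v=2(\log M)/M$ yields $\sup_j\alpha_k(M,j)=O\big(M^{-1}(\log M)^{-6}\big)$. The inner sum in condition 2 is thus $O\big(t^{-1}(\log t)^{-2}\big)$, which is summable in $t$. So condition 2 holds, and (5) gives $\sum_r\mathbb P(\ell(r)\ne1)<\infty$. The corollary follows from Lemma 4.1. ∎

## E Several Optimal Arms

Let $\mathcal O$ be the set of optimal arms, with $1\in\mathcal O$. Theorem 3.1 then holds for $k\notin\mathcal O$, with $I_1$ replaced by $\min_{a\in\mathcal O}I_a$. The proof needs three changes, with $s,J,M$ as in Section 4.

1. In Appendix A, take the union bound over the at most $KT$ blocks of length $n$ of the optimal arms. The last term becomes $\sum_{r<T}\mathbb P(\ell(r)\notin\mathcal O)$.

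2. Choose $\omega$ between the largest sub-optimal mean and $\mu_1$. In $\mathcal G_{r,J}$, require the block means of optimal arms to lie above $\omega$ and those of the other arms below it. From round $s$ on, the leader has at least $s/K\ge J$ samples, so the first step of Appendix B shows that an optimal leader is followed by an optimal leader. On $\mathcal G_{r,J}\cap\{\ell(r)\notin\mathcal O\}$, the leaders $\ell(s),\dots,\ell(r)$ are therefore all sub-optimal. The second step then forces $N_1(2s)<J$.

3. In Appendix C, consider only $k\notin\mathcal O$, and add to the indicator in $Z_u$ the event that $\ell(s),\dots,\ell(u)$ are all sub-optimal. The inequality for $\mathbb E[Z_{u+1}\mid\mathcal F_u]$ is unchanged.

Thus (5), with its sum restricted to $k\notin\mathcal O$, bounds $\mathbb P(\ell(r)\notin\mathcal O)$, and the proof ends as in Section 4. ∎
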